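# HOW MUCH CHEAPER CAN CHOOSING BE THAN ESTIMATING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized procedure can pick a good candidate while leaving most candidates unmeasured. We determine how many measurements this can save in the worst case. Finitely many candidates are scored by their inner products with an unknown vector. Suppose that $n$ adaptive, exact linear measurements select an ε-optimal candidate with probability $2/3$ for every vector in the Euclidean unit ball. We prove that, for $0<\gamma\le1$, all scores can then be estimated within $(1+\gamma)\varepsilon$, with the same probability, from $O(n^2/\gamma^2)$ exact linear measurements. The bound depends neither on the dimension nor on the number of candidates. The exponent two is optimal, even if the estimates may err by any fixed multiple of ε. The law extends to restricted sensors, Gaussian noise, and any symmetric convex input body with type-2 constant $T$. There, $O(n^2(T^2+\log 2n))$ queries to the same sensors estimate all score differences within $O(\varepsilon)$. The quadratic saving requires adaptivity. With arbitrary exact measurements on the Euclidean ball, a nonadaptive selector yields a nonadaptive $O(\varepsilon)$-estimator with overhead only polylogarithmic in $n$.

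## 1 INTRODUCTION

An auditor who must recommend one update can plan measurements around that decision. An auditor who must report on every update cannot. The first task is easier, and this is a main reason to collect data for a decision rather than for a model (Fiez et al., 2019; Bennouna et al., 2026). How much easier can it be?

Anonymous (2026) examines this question at a single measured history. If a choice is valid for *every* vector consistent with the history, the quality of each alternative is already confined to a short interval. That work leaves open what survives under noise, or when the choice is correct only with high probability. Its deterministic starting point has a classical counterpart. With exact measurements and symmetric convex inputs, deterministic optimization is as hard as uniform approximation (Wasilkowski, 1984; Novak, 1988).

The deterministic argument fails for a randomized selector. Such a selector may search adaptively, find the one region that matters, and ignore everything else. Its history need not certify anything. It could conceivably save a factor that grows with the dimension or with the number of candidates.

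Our main finding is that **the saving is at most quadratic, and can be quadratic**. On the Euclidean ball with exact linear measurements, a selector with $n$ queries implies an estimator for all candidates with $O(n^2)$ queries and essentially the same accuracy. Nothing is assumed about the shape of the candidate family or the design of the selector. A family of unit candidates attains the exponent.

The reason is geometric. Apart from $O(n^2)$ directions, any successful selector forces the candidates to cluster within distance $O(\varepsilon\sqrt n)$. We prove this by feeding the selector a Gaussian input whose covariance is a fixed point of the selector's own measurement behavior. Once the exceptional directions are measured, $O(n)$ further runs of the selector estimate everything else.

The argument also covers restricted and noisy sensors, at the cost of one logarithm, and inputs from other norm balls, at the cost of their squared type-2 constant. Within the exact Euclidean model, we show that a selector confined to one batch of measurements saves at most a polylogarithmic factor.

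The paper thus gives an upper law, a matching separation, and a one-batch near-equivalence. All three compare worst-case query counts. We make no claim about running time.

## 2 MODEL: CHOOSING ONE CANDIDATE AND DESCRIBING ALL OF THEM

Fix a finite set $U\subset\mathbb R^d$ of at least two candidates. The unknown vector $g$ lies in the unit ball $K$ of a norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm. Candidate $u$ has score $\langle g,u\rangle$ and regret $\max_{u'\in U}\langle g,u'-u\rangle$. The *spread* of a vector is the seminorm

$$h(v)=\max_{u,u'\in U}\langle v,u-u'\rangle. \tag{1}$$

A *sensor* is a pair $(a,s)$ with $a\in\mathbb R^d$ and $s\ge0$. Querying it returns $\langle a,g\rangle+s\xi$, where $\xi$ is a fresh standard Gaussian variable. It is *exact* if $s=0$. A known set $\Lambda$ of sensors is available.

An algorithm chooses its sensors and output as Borel functions of earlier responses and an independent seed. It is defined on all response sequences and has a worst-case cap on its number of queries. It is *nonadaptive* if its sensors depend only on the seed. In the *standard model*, $K$ is the Euclidean unit ball and $\Lambda$ consists of all exact sensors.

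**Definition 1** (Selection and estimation). An *ε-selector* returns a candidate with regret at most ε. An *η-estimator* returns numbers $(\widehat y_u)_{u\in U}$ with

$$|\widehat y_u-\widehat y_{u'}-\langle g,u-u'\rangle|\le\eta\qquad\text{for all }u,u'\in U. \tag{2}$$

Each must succeed with probability at least $2/3$ for every fixed $g\in K$. Their least positive query caps are $Q_{\rm sel}(\varepsilon)$ and $Q_{\rm est}(\eta)$.

Choosing the largest estimate shows that $Q_{\rm sel}(\varepsilon)\le Q_{\rm est}(\varepsilon)$. We seek an inequality in the other direction.

**Why differences?** A component shared by all candidates is irrelevant to selection, and the sensors may be unable to measure it. In the standard model, measuring one candidate converts (2) into estimates of the scores themselves.

**The input geometry.** The type-2 constant $T\ge1$ of $K$ is the least number such that

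$$\mathbb E\Big\|\sum_i\xi_iv_i\Big\|^2\le T^2\sum_i\|v_i\|^2 \tag{3}$$

for all finite families $(v_i)$ and independent standard Gaussian $\xi_i$. Ellipsoids have $T=1$. The $\ell_p$ ball has $T=O(\sqrt p)$ for $2\le p<\infty$. A symmetric polytope with $2k$ facets has $T=O(\sqrt{\log 2k})$.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

## 3 A QUADRATIC LAW FOR THE COST OF THE ALTERNATIVES

**Theorem 2** (Quadratic law). *For every $U$, $K$, $\Lambda$ and $\varepsilon>0$ with $n=Q_{\rm sel}(\varepsilon)<\infty$,*

$$Q_{\rm est}(C\varepsilon)\le Cn^2\,(T^2+\log 2n). \tag{4}$$

*If $\Lambda$ contains all exact sensors, the term $\log 2n$ can be omitted.*

The proof rests on a property of the candidate family that any selector enforces.

**Proposition 3** (Geometry forced by a selector). *Suppose an ε-selector with $n\ge1$ queries exists. Then there are a linear projection $\Phi$ of rank at most $Cn^2$ and a seminorm $|\cdot|_*$, given by a positive semidefinite quadratic form, such that for all $v$,*

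$$h(v)\le C\varepsilon\,(|v|_*+\|v\|),\qquad |v-\Phi v|_*\le CT\sqrt n\,\|v\|. \tag{5}$$

*In particular, if $K$ is the Euclidean unit ball, there is a subspace $W$ with*

$$\dim W\le Cn^2,\qquad |P_{W^\perp}(u-u')|\le C\varepsilon\sqrt n\quad\text{for all }u,u'\in U. \tag{6}$$

**Proof idea.** Run the selector on a Gaussian input $N$, and put $M=\mathbb Eh(N)$. The Fisher information of the resulting history defines $|\cdot|_*$. A shift that is small in this seminorm goes unnoticed. Since the selector must work after both $v$ and $-v$ are added, such a shift has spread $O(M+\varepsilon)$.

The selector earns a constant fraction of $M$ from the part of $N$ that it has seen. Suppose it sees only an α fraction of each direction on average. Then the seen part has mean squared seminorm $O(\alpha n)$. For $\alpha=c/n$, it would itself go unnoticed, even after multiplication by a large constant. This gives $M\le M/2+C\varepsilon$.

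At most $O(n/\alpha)=O(n^2)$ independent directions are seen more often, so we remove them from $N$. Doing so changes what the selector measures. Brouwer's theorem resolves this circularity.

**From geometry to estimation.** First estimate $\Phi g$. The remaining error has squared seminorm $O(nT^2)$. Then repeatedly run the selector on the current error. By (5), every round in which the spread is still large removes a constant amount of squared seminorm, so $O(nT^2)$ rounds suffice. With restricted sensors, $\Phi g$ is estimated by least squares from sensors that the selector itself proposes. Appendix A gives the proof.

**What the law says.** Take $K$ to be the unit ball of a reproducing kernel Hilbert space on a finite domain, and let the sensors be point evaluations with any Gaussian noise level. If $n$ evaluations find an ε-maximizer, then $O(n^2\log 2n)$ evaluations recover the whole function within $O(\varepsilon)$, up to an additive constant. The implied constants do not depend on the kernel, the domain, or the noise level.

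## 4 FROM ONE SELECTOR TO SIMULTANEOUS PRECISION

In the standard model the estimator is explicit once $W$ is known, and it loses almost no accuracy.

**Theorem 4** (Estimation at the selector's accuracy). *In the standard model, suppose an ε-selector uses $n\ge1$ queries. For every integer $k\ge1$, an algorithm with $Cn^2+6(n+1)k$ queries returns numbers satisfying, for every $|g|\le1$,*

$$\Pr\Big\{\max_{u\in U}|\widehat y_u-\langle g,u\rangle|\le\varepsilon\big(1+C\sqrt{n/k}\big)\Big\}\ge1-e^{-k/17}. \tag{7}$$

Taking $k=\lceil Cn/\gamma^2\rceil$ gives error $(1+\gamma)\varepsilon$ from $O(n^2/\gamma^2)$ queries for $0<\gamma\le1$. The algorithm measures $W$, repeatedly subtracts the component of the error along a selected contrast, and reports medians.

**Retained-descent quality.** Anonymous (2026) scores unit candidates by $\kappa_u(g)=[\langle g,u\rangle]_+^2/|g|^2$. After a robust ε-optimal choice has been measured and its quality θ supplied, that work finds the exact worst-case uncertainty in an alternative to be

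$$F_\varepsilon(\theta)=\begin{cases}\theta+\varepsilon,&\theta\le\varepsilon/(1+2\varepsilon),\\ 2\sqrt{\varepsilon(1+\varepsilon)\theta(1-\theta)},&\text{otherwise.}\end{cases} \tag{8}$$

The same curve can be reached after a choice that is only probably correct.

**Corollary 5** (Precision after randomized selection). *Let the candidates be unit vectors, and let $0<\varepsilon\le1/2$ and $0\le\beta\le1/3$. Suppose that, for every $g\ne0$, an algorithm with $n\ge1$ exact queries returns a candidate within ε of the best quality with probability at least $1-\beta$. If the selected quality θ is then supplied, $O(n^2)$ further exact queries give intervals of width at most $8F_\varepsilon(\theta)$. They cover all qualities simultaneously with probability at least $1-\beta-e^{-n}$.*

Appendix B proves both statements.

## 5 THE QUADRATIC SAVING OCCURS, AND IT REQUIRES ADAPTIVITY

**Theorem 6** (A matching separation). *For $0<\varepsilon\le\eta\le1/23$, there is a finite family of unit candidates for which, in the standard model,*

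$$Q_{\rm sel}(\varepsilon)\le\frac{C}{\varepsilon^2},\qquad Q_{\rm est}(\eta)\ge\frac{1}{2048\,\varepsilon^2\eta^2}. \tag{9}$$

Fix $A\ge1$, take $\eta=A\varepsilon$, and let $\varepsilon\to0$. Then $Q_{\rm est}(A\varepsilon)\ge cA^{-2}Q_{\rm sel}(\varepsilon)^2$ and $Q_{\rm est}(A\varepsilon)\to\infty$. The dependence on $n$ in Theorem 4 is therefore optimal up to a constant factor.

**The family.** Take about $\eta^{-2}$ orthogonal blocks of dimension about $\varepsilon^{-2}$, with a net of the unit sphere in each. An estimator must read a constant fraction of all coordinates. A selector can compare the block norms with $O(\varepsilon^{-2})$ queries in total and then read one block. Appendix C gives the details.

This selector decides where to look after seeing responses. Without that freedom, the polynomial saving disappears for every family.

**Theorem 7** (One batch). *In the standard model, suppose a nonadaptive ε-selector uses $n\ge3$ queries. Then there is a nonadaptive $C\varepsilon$-estimator with at most $Cn\log^2n\,\log\log n$ queries. Its measurements consist of a fixed list of directions and independent Gaussian directions.*

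**Why one batch is different.** A nonadaptive selector cannot concentrate its measurements on what it has just discovered. Suppose an input is sub-Gaussian at a scale below the selector's resolution. The part that the selector sees is then at most half as large in mean square, but has almost the same spread. Applying this observation $\log n$ times leaves a negligible vector that retains much of the original spread. The original spread must therefore have been small. Posterior errors after Gaussian measurements are inputs of this kind. Appendix D makes the argument precise.

## 6 RELATED WORK

**Robust and decision-sufficient measurement.** Anonymous (2026) poses the question studied here. That work also proves a lower bound on continuation from one specified history, using the rotation-invariant posterior that we use in Appendix C. Bennouna et al. (2026) characterize measurements sufficient for exact linear optimization. We compare the minimax costs of two randomized tasks over all candidate families.

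**Optimization and approximation.** The closest general result that we know is due to Krieg (2026). For convex symmetric function classes, a randomized method with $n$ exact values and expected error ε implies deterministic uniform approximation from $O(n)$ values with error $O(n^2\varepsilon)$. That result needs no type assumption, but it loses a polynomial factor in accuracy. On the Euclidean ball, inserting it into the greedy scheme of Appendix B would give accuracy $O(\varepsilon)$ from $O(n^5)$ queries. Theorems 2 and 6 determine the exponent, and Theorem 2 also treats noise. Krieg et al. (2024) and Kunsch & Wnuk (2026) compare classes of algorithms for the approximation problem alone.

**Pure exploration.** Maiti et al. (2026) study linear bandits with unit noise and an unconstrained parameter. For deterministic fixed designs, their Gaussian-width lower bound for selection is matched by estimating all arms. Theorem 7 is a counterpart for exact measurements, bounded inputs, and randomized designs. They also use a union of orthogonal balls to separate adaptive from nonadaptive selection. Theorem 6 uses that geometry, together with median elimination (Even-Dar et al., 2002). Krieg (2026) and Meisami (2026) compare selection with the easier task of estimating only the optimal value.

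**Techniques.** Turning an optimizer into an approximator by an energy argument is familiar from greedy approximation (Barron et al., 2008) and query release (Gupta et al., 2011). Our task is to bound the number of rounds by the optimizer's own query count. Gaussian masking of exact measurements appears in Price & Woodruff (2011), and our covariance condition resembles that of Kiefer & Wolfowitz (1960). We also use random least squares (Cohen et al., 2013), the information bound for sub-Gaussian means (Russo & Zou, 2016), and a sign statistic from one-bit recovery (Plan & Vershynin, 2013). The new ingredients are the fixed-point argument for Proposition 3 and the iteration behind Theorem 7.

## 7 DISCUSSION AND CONCLUSION

In the standard model, the worst-case relation between choosing and estimating depends on how the choice is made. Deterministic selection saves nothing beyond a constant factor in accuracy. Randomized selection in one batch saves at most polylogarithmic factors in queries. Adaptive randomized selection can reduce the cost to its square root, and no further.

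Several questions remain. We do not know whether the factors $T^2$ and $\log 2n$ in (4) are necessary. In particular, (4) gives no dimension-free bound for the $\ell_1$ ball. We have not determined the optimal logarithms in Theorem 7, nor whether the query count in Corollary 5 is optimal for the squared score. The estimator in Theorem 2 is obtained from fixed-point and minimax arguments, and an efficient construction is open.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The appendices prove all stated theorems. Apart from textbook facts, they use one matrix Chernoff bound, stated in Appendix A.4.

## AI USAGE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently refereed.

## A PROOF OF THE QUADRATIC LAW

Put $\nu=10^{-3}$, and write $|z|_B^2=z^\top Bz$ for $B\succeq0$. We use repeatedly that increasing the covariance of a centered Gaussian vector cannot decrease the expectation of a convex function.

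### A.1 AN EXPERIMENT ON A GAUSSIAN INPUT

An *experiment* is a procedure that makes $q$ queries. Its history $H$ consists of its seed and responses. Let $L$ be an invertible $d\times d$ matrix, let $G$ be standard Gaussian, and put $N=LG$. Denote by $\mathbb P_v$ the law of $H$ on input $N+v$.

Append the noise variables to form $\bar G=(G,\xi_1,\dots,\xi_q)$. If the $i$th sensor is $(a_i,s_i)$, put $\bar a_i=(L^\top a_i,s_ie_i)\in\mathbb R^{d+q}$. The $i$th response is then $\langle\bar a_i,\bar G+(L^{-1}v,0)\rangle$.

Let $P$ be the orthogonal projection onto the span of the $\bar a_i$, and let $R$ be its upper-left $d\times d$ block. Thus $0\preceq R\preceq I$ and $\operatorname{tr}R\le q$. With $\mathbb E_0$ denoting expectation under $\mathbb P_0$, define

$$\mathcal B(L)=\mathbb E_0R,\qquad |v|_L=|L^{-1}v|_{\mathcal B(L)}. \tag{10}$$

**Lemma 8.** *The following hold.*

*(a) $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_v)=|v|_L^2/2$. For a nonadaptive experiment, also $\mathrm{KL}(\mathbb P_v\Vert\mathbb P_0)=|v|_L^2/2$.*

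*(b) On input $N$, the vector $p=\mathbb E[G\mid H]$ satisfies $\mathbb Epp^\top=\mathcal B(L)$.*

*(c) The map $\mathcal B$ is continuous on invertible matrices.*

*Proof.* Apply Gram–Schmidt to the $\bar a_i$ to obtain vectors $f_i$, with $f_i=0$ for a redundant query. Each $f_i$ is determined by the seed and the earlier responses. Observing the responses is equivalent to observing $y_i=\langle f_i,\bar G+(L^{-1}v,0)\rangle$.

By induction, given the past, the component of $\bar G$ orthogonal to $f_1,\dots,f_{i-1}$ is standard Gaussian. Hence $y_i$ is conditionally Gaussian with mean $\langle f_i,(L^{-1}v,0)\rangle$ and variance $|f_i|^2$. The chain rule for relative entropy and $P=\sum_if_if_i^\top$ give the first identity in (a). For a nonadaptive experiment, the law of $P$ does not depend on $v$, which gives the second.

When $v=0$, we have $\mathbb E[\bar G\mid H]=\sum_iy_if_i$. The summands are martingale differences, so the second-moment matrix is $\mathbb E_0P$. Its upper-left block gives (b).

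For (c), fix the input vector, the seed, and the noise. The sensors then do not depend on $L$. The span of the $\bar a_i$ is the image of a fixed subspace under the invertible map $L^\top\oplus I$, so $R$ is continuous in $L$. The density of $LG$ is continuous in $L$ in the $L^1$ norm. Since $R$ is bounded, dominated convergence proves (c). ∎

### A.2 AN UNNOTICED SHIFT HAS SMALL SPREAD

**Lemma 9.** *Suppose the experiment includes a run of an ε-selector on its input, and $\mathbb E\|N\|^2\le\nu^2$. Put $M=\mathbb Eh(N)$. Then, for every $v$,*

$$h(v)\le(2\varepsilon+40M)\,(10|v|_L+2\|v\|). \tag{11}$$

*Proof.* By homogeneity, assume $10|v|_L+2\|v\|=1$. Pinsker's inequality and Lemma 8 give $\mathrm{TV}(\mathbb P_0,\mathbb P_{\pm v})\le1/20$. Hence $\mathrm{TV}(\mathbb P_v,\mathbb P_{-v})\le1/10$.

By Markov's inequality, with probability at least $0.94$ we have both $\|N\|\le1/2$ and $h(N)\le20M$. On this event $N\pm v\in K$. Removing $N$ from the input changes any regret by at most $h(N)$. Under $\mathbb P_v$, the selected candidate therefore has regret at most $\varepsilon+20M$ for the vector $v$ with probability greater than $0.6$. The same holds with $-v$ in place of $v$.

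A candidate's regrets for $v$ and $-v$ sum to $h(v)$. If $h(v)>2\varepsilon+40M$, the two events are disjoint. The total variation distance then exceeds $0.2$, a contradiction. ∎

### A.3 THE FIXED POINT

We prove Proposition 3. The *paired experiment* on input $x$ runs the selector on $x$ and on $-x$, negating the responses for the second run. It uses $q=2n$ queries and returns the difference $w$ of the two selected candidates. For $x\in K$, each run has expected regret at most $\varepsilon+h(x)/3$. Consequently

$$\mathbb E\langle x,w\rangle\ge\tfrac13h(x)-2\varepsilon\qquad(x\in K). \tag{12}$$

For arbitrary $x$, we have $\langle x,w\rangle\ge-h(x)$.

**Choosing the input.** Set $\alpha=1/(2\cdot10^8q)$ and $\rho=\nu^2/(4T^2)$. For $0<\tau<1$, let

$$\mathcal C=\tau I+\rho\operatorname{conv}\{vv^\top:v\in K\}.$$

This is a compact convex set of positive definite matrices. By (3), every $\Sigma\in\mathcal C$ satisfies

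$$(\mathbb E\|\Sigma^{1/2}G\|^2)^{1/2}\le\sqrt\tau\,(\mathbb E\|G\|^2)^{1/2}+\nu/2.$$

Choose τ so small that this is at most ν and $\tau\max_Kh\le\varepsilon$.

Let $\psi:[0,1]\to[\tau,1]$ equal $1$ on $[0,\alpha]$, equal τ on $[2\alpha,1]$, and be linear in between. Consider the map

$$(\Sigma,B)\longmapsto\Big(\operatorname{proj}_{\mathcal C}\big(\Sigma+\Sigma^{-1/2}B\Sigma^{-1/2}\big),\ \mathcal B\big(\Sigma^{1/2}\psi(B)\big)\Big) \tag{13}$$

on $\mathcal C\times\{B:0\preceq B\preceq I\}$, where the projection is in Frobenius norm. It is a continuous self-map by Lemma 8. Brouwer's theorem gives a fixed point $(\Sigma,B)$.

Put $L=\Sigma^{1/2}\psi(B)$. Then $B=\mathcal B(L)$, so $\operatorname{tr}B\le q$. Also $LL^\top\preceq\Sigma$, so $\mathbb E\|N\|^2\le\nu^2$. The optimality condition for the projection says that $\Sigma$ maximizes $\Sigma'\mapsto\operatorname{tr}(\Sigma^{-1/2}B\Sigma^{-1/2}\Sigma')$ on $\mathcal C$. Testing with $\Sigma'=\tau I+\rho vv^\top$ gives

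$$|\Sigma^{-1/2}v|_B^2\le q/\rho\qquad(v\in K). \tag{14}$$

Let $\Pi$ be the spectral projection of $B$ for $(\alpha,1]$. Define $\Phi=L\Pi L^{-1}$ and $|\cdot|_*=|\cdot|_L$. The rank of $\Phi$ is at most $q/\alpha\le Cn^2$. Since $\psi=1$ on $[0,\alpha]$,

$$L^{-1}(v-\Phi v)=(I-\Pi)\Sigma^{-1/2}v.$$

As $\Pi$ commutes with $B$, (14) proves the second inequality in (5). By Lemma 9, the first follows once we show that $M\le C\varepsilon$.

**What the selector earns.** The function $x\mapsto h(Lx)$ has Lipschitz constant $\max_{u,u'}|L^\top(u-u')|$, which is at most $\sqrt{\pi/2}\,M$. The Gaussian Poincaré inequality gives $\mathbb Eh(N)^2\le4M^2$. Since $\Pr\{N\notin K\}\le\nu^2$, (12) and Cauchy–Schwarz yield

$$\mathbb E\langle N,w\rangle\ge\tfrac13M-2\varepsilon-\tfrac43\mathbb E\big[h(N)\mathbf 1_{N\notin K}\big]\ge\tfrac14M-2\varepsilon. \tag{15}$$

**What it can have seen.** Let $p=\mathbb E[G\mid H]$. Since $w$ is determined by $H$,

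$$\mathbb E\langle N,w\rangle=\mathbb E\langle Lp,w\rangle\le\mathbb Eh(Lp).$$

Let $\Pi'$ be the spectral projection of $B$ for $[0,2\alpha]$. We have $L(I-\Pi')=\tau\Sigma^{1/2}(I-\Pi')$. Jensen's inequality and the choice of τ give $\mathbb Eh(L(I-\Pi')p)\le\varepsilon$.

For the other part, Jensen's inequality gives $\mathbb E\|L\Pi'p\|\le\mathbb E\|L\Pi'G\|\le\nu$. Lemma 8(b) gives

$$\mathbb E|L\Pi'p|_L^2=\operatorname{tr}(B^2\Pi')\le2\alpha q=10^{-8}. \tag{16}$$

Apply (11) to each realization of $L\Pi'p$, take expectations, and combine with (15). The result is

$$\tfrac14M-2\varepsilon\le\varepsilon+0.003\,(2\varepsilon+40M).$$

Thus $M\le24\varepsilon$, which proves (5).

Finally, (5) gives $h(v)\le C\varepsilon T\sqrt n\,\|v\|$ on $\ker\Phi$. In the Euclidean case, take $W=(\ker\Phi)^\perp$ to obtain (6). ∎

### A.4 ESTIMATING THE EXCEPTIONAL DIRECTIONS

We construct an estimate $\widetilde g$ such that

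$$\mathbb E|g-\widetilde g|_*^2\le CnT^2\qquad\text{for every }g\in2K. \tag{17}$$

If all exact sensors are available, measure $\widetilde g=\Phi g$ with $Cn^2$ queries and use (5). If $\Pi=0$, take $\widetilde g=0$. Otherwise let $V$ be the range of $\Pi$, put $m=\dim V$, and set $k=\lceil8\alpha^{-1}\log2m\rceil$.

**The design.** Simulate the paired experiment on $k$ independent copies of $N$. This makes no query to $g$. It produces $k$ lists of sensors from $\Lambda$, with matrices $P_t$ and $R_t$ as in Appendix A.1. Put $\bar R=k^{-1}\sum_tR_t$.

We use the following consequence of Tropp (2012, Theorem 1.1). If $X_1,\dots,X_k$ are independent $m\times m$ matrices with $0\preceq X_t\preceq\alpha^{-1}I$ and $\mathbb EX_t=I$, then

$$\Pr\Big\{\lambda_{\min}\Big(\sum_tX_t\Big)\le k/2\Big\}\le me^{-k\alpha/8}.$$

Apply it on $V$ to $X_t=B^{-1/2}\Pi R_t\Pi B^{-1/2}$. With probability at least $1/2$,

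$$|x|_B^2\le2|x|_{\bar R}^2\qquad\text{for all }x\in V. \tag{18}$$

Draw the design conditionally on this event. Under the conditional law, $\mathbb E\bar R\preceq2B$.

**The estimate.** Query these sensors on $g$, at cost $kq\le Cn^2\log2n$, and put $z=L^{-1}g$. The $t$th list reveals $P_t(z,\xi^{(t)})$, where $\xi^{(t)}$ is its fresh noise vector. The first $d$ coordinates equal $R_tz$ plus centered Gaussian noise with covariance $R_t-R_t^2\preceq R_t$. Averaging gives $y=\bar Rz+\zeta$, with $\operatorname{Cov}\zeta\preceq\bar R/k$ given the design.

Let $\widetilde z=(\Pi\bar R\Pi)^{-1}\Pi y$, with the inverse taken on $V$, and put $z_0=(I-\Pi)z$. Then

$$\widetilde z-\Pi z=(\Pi\bar R\Pi)^{-1}\Pi\bar Rz_0+(\Pi\bar R\Pi)^{-1}\Pi\zeta.$$

The first term is the $\bar R$-orthogonal projection of $z_0$ onto $V$. The second is centered and has expected squared $\bar R$-seminorm at most $m/k\le q$. Since $B$ commutes with $\Pi$, (18) gives

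$$\mathbb E|\widetilde z-z|_B^2\le|z_0|_B^2+2\big(\mathbb E|z_0|_{\bar R}^2+q\big)\le5|z_0|_B^2+2q.$$

Here $|z_0|_B=|g-\Phi g|_*$. Thus $\widetilde g=L\widetilde z$ satisfies (17).

### A.5 COMPLETING THE PROOF OF THEOREM 2

**A fixed prior.** Let $g$ have any prior distribution on $2K$. Collect the data of Appendix A.4, and let $m_0$ be the posterior mean. It minimizes every quadratic risk, so $\mathbb E|g-m_0|_*^2\le J$ for an integer $1\le J\le CnT^2$.

Given the posterior mean $m_t\in2K$, run the paired experiment on $(g-m_t)/4\in K$. To simulate a query $(a,s)$, subtract $\langle a,m_t\rangle$ from a real response, divide by four, and add independent Gaussian noise of variance $15s^2/16$. Let $w_t$ be the output and $m_{t+1}$ the new posterior mean. By (12) and (5),

$$\tfrac13\mathbb Eh(g-m_t)-8\varepsilon\le\mathbb E\langle g-m_t,w_t\rangle=\mathbb E\langle m_{t+1}-m_t,w_t\rangle\le C\varepsilon\big(\mathbb E|m_{t+1}-m_t|_*+4\big). \tag{19}$$

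The increments of the martingale $(m_t)$ are orthogonal, so $\sum_t\mathbb E|m_{t+1}-m_t|_*^2\le J$. Some $t<J$ therefore has $\mathbb E|m_{t+1}-m_t|_*\le1$. For this $t$, (19) gives $\mathbb Eh(g-m_t)\le C\varepsilon$. The rounds use at most $Jq\le Cn^2T^2$ queries.

**Removing the prior.** We use the following form of the minimax theorem.

**Lemma 10.** *Let $\mathcal R$ be a convex, equicontinuous family of real functions on a compact metric space. Suppose every finitely supported probability measure gives average at most $b$ to some member of $\mathcal R$. Then, for every $\delta>0$, some member is everywhere at most $b+\delta$.*

*Proof.* Choose a finite set on which every member attains its supremum up to $\delta/2$. The restrictions to this set form a convex set of vectors. Suppose it misses the open orthant in which all coordinates are below $b+\delta/2$. A separating hyperplane then has a nonnegative normal. Normalizing it gives a probability measure that contradicts the hypothesis. ∎

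Exact responses are not continuous in total variation as $g$ varies, so we first smooth the input. Choose $0<\delta\le1$ with $\delta\max_Kh\le\varepsilon$, and let $\zeta$ be uniform on $\delta K$. For an algorithm $A$ with the above query cap and outputs in $2K$, define

$$r_A(g)=\mathbb Eh\big(g+\zeta-A(g+\zeta)\big),\qquad g\in K.$$

These functions are convolutions of uniformly bounded functions with one fixed density, so they are equicontinuous. They form a convex family because the seed can choose between algorithms. A prior for $g$ on $K$ induces a prior for $g+\zeta$ on $2K$. Lemma 10 therefore gives one $A$ with $\sup_Kr_A\le C\varepsilon$.

The final estimator draws $\zeta$, adds $\langle a,\zeta\rangle$ to each response, and runs $A$. Its output $\widehat g$ satisfies $\mathbb Eh(g-\widehat g)\le C\varepsilon$ for every $g\in K$. Markov's inequality shows that $\widehat y_u=\langle\widehat g,u\rangle$ satisfies (2) with $\eta=C\varepsilon$ and probability at least $2/3$. ∎

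## B THE EXPLICIT ESTIMATOR AND THE PRECISION CURVE

### B.1 PROOF OF THEOREM 4

Take $W$ from (6), and let $\delta=C\varepsilon\sqrt n$ be the bound there. Measure $P_Wg$ and put $r_1=P_{W^\perp}g$. We maintain $r_t\in W^\perp$ such that $|r_t|\le1$ and $g-r_t$ is known. Each query of $r_t$ then costs one query of $g$.

In round $t=1,\dots,k$, run the selector three times on $r_t$ and three times on $-r_t$. Measure the six outputs against $r_t$. Let $u^+$ and $u^-$ have the largest and smallest measured values, and put $\Delta_t=\langle r_t,u^+-u^-\rangle$. Record the estimates

$$\widehat y_{u,t}=\langle g-r_t,u\rangle+\tfrac12\langle r_t,u^++u^-\rangle.$$

If $\Delta_t=0$, set $r_{t+1}=r_t$. Otherwise put $w=P_{W^\perp}(u^+-u^-)$ and $r_{t+1}=r_t-\Delta_tw/|w|^2$. In both cases,

$$|r_{t+1}|^2\le|r_t|^2-\Delta_t^2/\delta^2.$$

Hence $\sum_t\Delta_t^2\le\delta^2$, and fewer than $k/4$ rounds have $\Delta_t>2\delta/\sqrt k$.

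Call a round successful if at least one run for each sign succeeds. In such a round, all values $\langle r_t,u\rangle$ lie between $\langle r_t,u^-\rangle-\varepsilon$ and $\langle r_t,u^+\rangle+\varepsilon$. Every recorded estimate then has error at most $\varepsilon+\Delta_t/2$.

Given the past, a round fails with probability at most $2/27$. By the Azuma–Hoeffding inequality, fewer than $k/4$ rounds fail except with probability $e^{-2k(1/4-2/27)^2}\le e^{-k/17}$. More than half of the rounds are then accurate within $\varepsilon+\delta/\sqrt k$ for all candidates at once. Return the median of $\widehat y_{u,1},\dots,\widehat y_{u,k}$ for each $u$. ∎

### B.2 PROOF OF COROLLARY 5

Run the given algorithm, measure its output, and replace that output by $0$ if its score is negative. Since $x-y\le\sqrt{x^2-y^2}$ for $x\ge y\ge0$, this is a $\sqrt\varepsilon$-selector for $U\cup\{0\}$ with $n+1$ queries.

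Let $u_*$ be the candidate that was originally selected. If $\theta=0$, return $[0,\varepsilon]$ for every candidate. If $\theta=1$, then $g/|g|=u_*$ and all qualities are known. Otherwise measure $u_*$, which determines $|g|=\langle g,u_*\rangle/\sqrt\theta$. Write

$$g/|g|=\sqrt\theta\,u_*+\sqrt{1-\theta}\,r,\qquad|r|=1.$$

Apply Theorem 4 to $r$ with fresh randomness and $k=\lceil Cn\rceil$. Except with probability $e^{-n}$, it determines every cosine $\langle g,u\rangle/|g|$ within $t=2\sqrt{\varepsilon(1-\theta)}$.

If the original selection succeeded, every cosine is at most $\sqrt{\theta+\varepsilon}$. Truncate each cosine interval at this value and take its image under $x\mapsto[x]_+^2$. If the truncation is empty, return $\{0\}$. The width is at most

$$4t\sqrt{\theta+\varepsilon}=8\sqrt{\varepsilon(1-\theta)(\theta+\varepsilon)}.$$

On the first branch of (8), this is at most $8(\theta+\varepsilon)$. On the second, $\theta+\varepsilon\le2(1+\varepsilon)\theta$, so it is again at most $8F_\varepsilon(\theta)$. ∎

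## C PROOF OF THE SEPARATION

Put $\ell=\lfloor1/(512\eta^2)\rfloor\ge1$, $m=\lceil\varepsilon^{-2}\rceil$, and $d=\ell m$. Split $\mathbb R^d$ into $\ell$ orthogonal blocks of dimension $m$. Let $U$ be the union of symmetric $\varepsilon/2$-nets of their unit spheres.

### C.1 ESTIMATION MUST READ HALF OF THE SPACE

The spread of a vector is at least its largest block norm, so $h(v)\ge|v|/\sqrt\ell$. Suppose an η-estimator uses at most $d/2$ queries. Pad its history to $\lfloor d/2\rfloor$ independent directions, and give it the input $g=G/(4\sqrt d)$. This input lies in $K$ with probability at least $15/16$, so the estimator succeeds with probability at least $5/8$.

Let $g'$ be a conditionally independent copy of $g$ given the history. By Jensen's inequality, the output is accurate for both vectors with probability at least $25/64$. On that event, $h(g-g')\le2\eta$.

The unmeasured components are independent Gaussian vectors in dimension $r=\lceil d/2\rceil\ge2$. Thus $|g-g'|^2$ has the law of $\chi_r^2/(8d)$. The Chernoff bound gives

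$$\Pr\{\chi_r^2\le r/8\}\le(e^{7/8}/8)^{r/2}<0.3.$$

Outside this event, $h(g-g')>1/\sqrt{128\ell}\ge2\eta$. This contradicts $25/64>0.3$. Hence $Q_{\rm est}(\eta)>d/2\ge1/(2048\varepsilon^2\eta^2)$.

### C.2 SELECTION READS AT MOST TWO BLOCKS

Let $a_i$ be the norm of $g$ in block $i$, and put $a_*=\max_ia_i$. A standard Gaussian query within block $i$ returns $a_i\xi$.

**Lemma 11.** *Given $s$ blocks and $0<\gamma\le1$, a procedure with at most $Cs/\gamma^2$ queries finds, with probability at least $0.95$, a block whose norm is at least $e^{-\gamma}$ times the largest of their norms.*

*Proof.* In round $j$, estimate $\log a_i$ for each surviving block by averaging $\lceil Cj^6/\gamma^2\rceil$ values of $\log|a_i\xi|-\mathbb E\log|\xi|$. Zero blocks are identified exactly and ranked last. By Chebyshev's inequality, each estimate is accurate within $\gamma/(4j^2)$ except with probability $1/(100j^2)$. Keep the better half, rounded up, and stop when one block remains.

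Except with probability $3/(100j^2)$, the best survivor is accurate and fewer than half of the survivors are inaccurate. In that case, either the best survivor is kept or an accurate block that outranks it is kept. The largest logarithmic norm falls by at most $\gamma/(2j^2)$.

The losses sum to less than γ, and the failure probabilities sum to less than $0.05$. Round $j$ has at most $4s2^{-j}$ survivors, which gives the query bound. ∎

The selector has three steps.

1. Apply Lemma 11 to all blocks with $\gamma=1/2$. Read the resulting block exactly and call its norm $a$. On success, $a_*/2\le a\le a_*$. If $a\le\varepsilon/2$, return the best candidate of this block. Its score is nonnegative and $a_*\le\varepsilon$.

2. Make one Gaussian query in every block, and keep those whose response is at least $a/20$ in absolute value. A best block is lost with probability at most $0.04$. Since $\sum_ia_i^2\le1$, the expected number kept is at most $400/a^2$. Return an arbitrary candidate if none, or more than $8000/a^2$, are kept. The latter event has probability at most $0.05$.

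3. Apply Lemma 11 to the kept blocks with $\gamma=\varepsilon/(4a)$. Read the resulting block and return its best candidate. On success, the regret is at most $\gamma a_*+\varepsilon/2\le\varepsilon$.

The total failure probability is below $0.2$. The last application of Lemma 11 costs $Ca^{-2}\cdot a^2\varepsilon^{-2}$ queries, and everything else costs $C(\ell+m)$. Thus $Q_{\rm sel}(\varepsilon)\le C\varepsilon^{-2}$. ∎

## D PROOF OF THE ONE-BATCH BOUND

By adding unused queries, assume that $n$ exceeds a sufficiently large absolute constant. Set

$$J=\lceil\log_2n\rceil,\quad k=\lceil\log_3(4J)\rceil,\quad q=kn,\quad\lambda=8J,\quad\sigma=\frac1{2\lambda},\quad\alpha=\frac{\sigma^2}5,\quad D=1+\frac2{\nu^2}.$$

Our experiment consists of $k$ independent copies of the selector's batch.

### D.1 THE GAUSSIAN INPUT

Choose $\tau>0$ with $d\tau\le\nu^2/2$, $q\tau\le\alpha$, and $\sqrt\tau\,\mathbb Eh(G)\le\varepsilon$. Define

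$$\varphi(b)=\tau+\frac{\nu^2}{2q}\min\{b,[2\alpha-b]_+\}.$$

Brouwer's theorem and Lemma 8 give a matrix $B$ with $B=\mathcal B(L)$ for $L=\varphi(B)^{1/2}$. Since $\operatorname{tr}B\le q$, the input $N=LG$ satisfies $\mathbb E|N|^2\le\nu^2$. Put $M=\mathbb Eh(N)$.

In an eigenbasis of $B$, with eigenvalues $b_i$, define the Hilbert norm

$$|v|_\circ^2=|v|_L^2+q|v|^2=\sum_i\Big(\frac{b_i}{\varphi(b_i)}+q\Big)v_i^2. \tag{20}$$

Lemma 9 gives

$$h(v)\le C(M+\varepsilon)|v|_\circ. \tag{21}$$

### D.2 SUB-GAUSSIAN INPUTS HAVE SMALL SPREAD

**Lemma 12.** *Suppose $\mathbb E|Z|_\circ^2\le Dq$ and $\mathbb Ee^{\langle x,Z\rangle_\circ}\le e^{\sigma^2|x|_\circ^2/2}$ for all $x$. Then $\mathbb Eh(Z)\le M/2+C\varepsilon$.*

*Proof.* Take $Z$, $N$, and the seeds independent, and run the experiment on $X=\lambda Z+N$. For the analysis, we reveal a small amount of additional information.

First reveal $j=\lceil|X|/\mathbb E|X|\rceil$, which has mean at most two. The history and $j$ determine the outputs of all $k$ selectors on each of the inputs $\pm X/(j\,\mathbb E|X|)$, which lie in $K$. Next reveal which vector $w$ maximizes $\langle X,w\rangle$ among zero and the $k^2$ differences between an output for the positive sign and an output for the negative sign.

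A positive integer with mean at most two has entropy at most $\log4$. The revealed information $A$ thus has entropy at most $I_0=\log(4(k^2+1))$. Given $X$, some selector succeeds for each sign except with probability $2\cdot3^{-k}\le1/(2J)$. Since $\langle X,w\rangle\ge0$ always,

$$\mathbb E\langle X,w\rangle\ge\Big(1-\frac1{2J}\Big)\mathbb Eh(X)-4\varepsilon\,\mathbb E|X|.$$

Put $Z^+=\mathbb E[Z\mid H,A]$. As $w$ is determined by $(H,A)$, the left side is at most $\lambda\mathbb Eh(Z^+)+M$. Jensen's inequality gives $\mathbb Eh(X)\ge\lambda\mathbb Eh(Z)$, and $\mathbb E|X|\le\lambda\mathbb E|Z|+1$. Therefore

$$\mathbb Eh(Z^+)\ge\Big(1-\frac1{2J}\Big)\mathbb Eh(Z)-\frac{M+4\varepsilon}\lambda-4\varepsilon\,\mathbb E|Z|. \tag{22}$$

Next we bound the size of $Z^+$. Let $\mu$ be the law of $Z$ and $\mu'$ its posterior. The variational formula for relative entropy gives

$$\langle x,Z^+\rangle_\circ\le\mathrm{KL}(\mu'\Vert\mu)+\sigma^2|x|_\circ^2/2\qquad\text{for all }x.$$

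Taking $x=Z^+/\sigma^2$ and averaging yields $\mathbb E|Z^+|_\circ^2\le2\sigma^2I(Z;H,A)$. Nonadaptivity and Lemma 8(a) give

$$I(Z;H,A)\le\mathbb E\,\mathrm{KL}(\mathbb P_{\lambda Z}\Vert\mathbb P_0)+I_0\le\tfrac12\lambda^2\,\mathbb E|Z|_\circ^2+I_0.$$

Hence

$$\mathbb E|Z^+|_\circ^2\le\tfrac14\mathbb E|Z|_\circ^2+\frac{I_0}{2\lambda^2}. \tag{23}$$

By Jensen's inequality, $Z^+$ satisfies the same exponential-moment bound as $Z$. We can thus iterate with fresh noise and seeds, setting $Z_0=Z$ and $Z_{t+1}=Z_t^+$. By (23),

$$\mathbb E|Z_t|_\circ^2\le4^{-t}Dq+I_0/\lambda^2.$$

Since $|v|\le|v|_\circ/\sqrt q$ and $I_0\le Cq$, it follows that $\sum_{t<J}\mathbb E|Z_t|\le C$. Also $\mathbb E|Z_J|_\circ^2\le Dk/n+I_0/\lambda^2$, which tends to zero as $n$ grows. For large $n$, (21) therefore gives $\mathbb Eh(Z_J)\le(M+\varepsilon)/8$.

Iterating (22), and using $(1-1/(2J))^J\ge1/2$, gives

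$$\tfrac12\mathbb Eh(Z)\le\frac{M+\varepsilon}8+\frac{M+4\varepsilon}8+C\varepsilon.$$

This proves the lemma. ∎

Let $N'$ be the part of $N$ in the eigendirections with $b_i\le2\alpha$. In coordinates orthonormal for (20), its entries are independent Gaussian variables with variances

$$b_i+q\varphi(b_i)\le2b_i+q\tau\le5\alpha=\sigma^2.$$

These variances sum to at most $q+q\nu^2\le Dq$, so Lemma 12 applies to the law of $N'$. The covariance of $N-N'$ is at most $\tau I$. Hence $M\le M/2+C\varepsilon$, and

$$M\le C\varepsilon. \tag{24}$$

### D.3 THE ESTIMATOR

Let $V$ be the span of the eigendirections with $b_i\le\alpha$. Its codimension is at most $q/\alpha=20q\lambda^2$. By (20), (21), and (24),

$$|v|_\circ^2\le Dq|v|^2,\qquad h(v)\le C\varepsilon\sqrt q\,|v|\qquad(v\in V). \tag{25}$$

In one batch, measure $P_{V^\perp}g$ and $m=\lceil2\pi Dq/\sigma^2\rceil$ independent standard Gaussian directions $a_i\in V$. The total is $O(q\lambda^2)=O(n\log^2n\log\log n)$. Put $r=P_Vg$. If $r=0$, the estimate below is exact. Otherwise let $\vartheta=r/|r|$ and form

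$$Y=\frac{\sqrt{\pi/2}}m\sum_i\operatorname{sign}\langle a_i,\vartheta\rangle\,a_i.$$

Each vector $\operatorname{sign}\langle a_i,\vartheta\rangle\,a_i$ has the law of $|\xi|\vartheta$ plus an independent standard Gaussian vector in $V\cap\vartheta^\perp$. This is a 1-Lipschitz image of a Gaussian vector. Given ϑ, Gaussian concentration therefore shows that $\zeta=Y-\vartheta$ is centered and satisfies $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\pi|x|^2/(4m)}$.

Give ϑ any prior on the unit sphere of $V$. The posterior error is

$$Z=\vartheta-\mathbb E[\vartheta\mid Y]=\mathbb E[\zeta\mid Y]-\zeta.$$

It satisfies $\mathbb E|Z|^2\le1$. Cauchy–Schwarz and Jensen's inequality give $\mathbb Ee^{\langle x,Z\rangle}\le e^{\pi|x|^2/m}$. By (25) and the choice of $m$, the hypotheses of Lemma 12 hold. Together with (24), this gives $\mathbb Eh(Z)\le C\varepsilon$.

The law of the directions and their signs is continuous in ϑ in total variation. The risks of randomized rules based on $Y$, with values in the unit ball of $V$, thus form a convex equicontinuous family. Lemma 10 gives one rule $\widehat\vartheta$ with $\mathbb Eh(\vartheta-\widehat\vartheta)\le C\varepsilon$ for every ϑ.

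Finally, $\widehat R=\sqrt{\pi/2}\,m^{-1}\sum_i|\langle a_i,r\rangle|$ satisfies $\mathbb E\big|\widehat R-|r|\big|\le1/\sqrt m$. Return $\widehat g=P_{V^\perp}g+\widehat R\,\widehat\vartheta$. By (25),

$$\mathbb Eh(g-\widehat g)\le\mathbb Eh(\vartheta-\widehat\vartheta)+C\varepsilon\sqrt{q/m}\le C\varepsilon.$$

Markov's inequality gives (2) with $\eta=C\varepsilon$ and probability at least $2/3$. This proves Theorem 7. ∎
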